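# The Cost of Equal Margins and Neural Collapse in Deep Square-Loss Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with zero square loss gives every training point the same margin. We ask how much margin this constraint costs in ReLU networks of unlimited width, when complexity is measured by the product $\rho$ of the Frobenius norms of the layers. We determine the worst case at every depth $L$. Compared with the best separator of depth $L$, an interpolant of the same depth can need an arbitrarily larger $\rho$. With one more layer the worst-case factor is exactly $2$, and with two more it is $1$. For Neural Collapse the three factors are $\infty$, $\infty$ and $1$. The gap affects test error: at every depth there are distributions on which margin maximization succeeds while the square loss, with any Weight Decay, stays near chance with polynomially more samples. At depth two it stays there with exponentially more. On any fixed set of $N$ points, however, equal margins cost a factor of two at only $O(\log N)$ depths.

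## 1 Introduction

Deep classifiers trained with the square loss often do as well as those trained with cross-entropy [2]. Rangamani, Xu, Banburski, Liao and Poggio [1] proposed an explanation in terms of the norm $\rho$. If a network interpolates labels $\pm1$, all of its normalized margins equal $1/\rho$. They argue that Weight Decay and normalization lead training towards the least such norm, $\rho_{\min}$, and hence towards the interpolant with the best margin bound. They also connect equal margins with Neural Collapse (NC) [3], in which the last hidden features of each class coincide.

This explanation compares interpolants with one another. Weakly regularized cross-entropy, in contrast, selects the best margin among all separators [4], and these may have very unequal margins. How much margin is given up by making the margins equal, and how much more by collapsing the features? We show that the natural unit for both costs is the layer.

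**Related Work** For linear models in high dimension, the minimum norm interpolant often coincides with the maximum margin separator [5, 6]. Shamir [7] studies how high-dimensional coordinates absorb training residuals and can make the two behave differently. We borrow this device in Section 4. Hu et al. [8] analyze square-loss classification in the kernel regime. We know of no earlier sharp comparison of the two margins for deep networks of unlimited width, where every dataset can be interpolated.

The norm cost of two-layer networks is described in [9, 10]. Parkinson et al. [11] separate the sample complexities of depths two and three for regression, and Safran [12] proves a width hierarchy across depths. These works vary the depth for a fixed target, whereas we must separate two losses at one depth. Our Lemma 3 removes one layer at a time by restricting the input, as in circuit complexity [13], and it replicates the data recursively, as does [12]. Appendix B uses the smoothness of averaged ridge functions, the idea behind [14, 15]. The distinction between sign representation and approximation also appears for matrix factorization norms [16].

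Hong and Ling [17] study when shallow networks can realize NC. Approximate NC has been proved for networks with a deep linear head [18] and for very deep residual networks [19]. These results do not give the margin that collapse costs at a prescribed depth.

**Our Contributions**

- We find the exact worst-case cost of equal margins and of NC, at every depth and for every number of additional layers.
- We bound the product of these costs over all depths on any one dataset. In particular, the ratio of the two optimal margins always tends to one with depth.
- We separate the sample complexities of the square loss and of margin maximization at every depth. The separation holds for all values of Weight Decay, and one additional layer removes it.

**Outline** Section 2 states the results on margins and proves the upper bounds. Section 3 constructs datasets with unbounded cost, and Section 4 turns them into statements about test error. Section 5 discusses the results. The appendices contain the sharpness of the factor $2$, the two-layer construction, and the treatment of biases.

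## 2 Equal Margins and Depth

A network of depth $L$ is a function
$$f(x)=W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L,\qquad \rho(f)=\prod_{l=1}^L\|W_l\|_F ,$$
with $\sigma(t)=\max(t,0)$, scalar output and arbitrary finite widths. It is $\rho(f)$-Lipschitz. By homogeneity we may move scale between layers without changing $f$ or $\rho$. We write $|\cdot|$ for the Euclidean norm.

We allow unpenalized biases. The model of [1] has none, so in it equal margins can fail for a trivial reason: $x$ and $x/2$ cannot have the same nonzero output. Appendix C shows that our examples carry over to that model.

A dataset $S=\{(x_n,y_n)\}_{n\le N}$ has distinct inputs and contains both labels $\pm1$. We consider three infima of $\rho$ over networks of depth $L$:

- $\rho^{\rm sep}_L$, subject to $y_nf(x_n)\ge1$ for all $n$. Its inverse is the maximum margin.
- $\rho^{\rm int}_L$, subject to $f(x_n)=y_n$ for all $n$. This is $\rho_{\min}$. Its inverse is the largest normalized margin that all points can share, so it also governs the symmetric quasi-interpolants of [1].
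- $\rho^{\rm nc}_L$, subject to interpolation and to the last hidden features being constant on each class (NC1).

Clearly $\rho^{\rm sep}_L\le\rho^{\rm int}_L\le\rho^{\rm nc}_L$. Ratios of these quantities are unchanged when the inputs are rescaled, so every example below can be placed in the unit ball.

**Theorem 1** *For every $L\ge2$, the suprema over all datasets are:*

| | $j=0$ | $j=1$ | $j\ge2$ |
|---|---|---|---|
| $\sup_S\ \rho^{\rm int}_{L+j}/\rho^{\rm sep}_L$ | $\infty$ | $2$ | $1$ |
| $\sup_S\ \rho^{\rm nc}_{L+j}/\rho^{\rm sep}_L$ | $\infty$ | $\infty$ | $1$ |

*Moreover, there is $c_L>0$ such that the three unbounded ratios all exceed $N^{c_L}$ on some datasets of arbitrarily large size $N$.*

**Proof** The upper bounds come from the usual clipping of a score. If $y_ng(x_n)\ge1$ for all $n$, then both
$$\sigma(g+1)-\sigma(g-1)-1\qquad\text{and}\qquad 1-\sigma\big(2-\sigma(g+1)\big)\tag{1}$$
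interpolate. The first has one more layer than $g$ and norm $2\rho(g)$. The second has two more layers and norm $\rho(g)$, and its only last hidden feature is $1-y_n$. Further layers can copy this feature at no cost.

On the dataset $\{(-1,-1),(1,1)\}$ all three infima equal $1$, which completes the last column. The unbounded entries are proved in Section 3, and the sharpness of $2$ in Appendix A. ∎

The bad dataset in Theorem 1 depends on $L$. No dataset is bad at many depths.

**Theorem 2** *On every dataset of size $N$,*
$$\prod_{L\ge2}\frac{\rho^{\rm int}_L}{\rho^{\rm sep}_L}\le8N^7,\qquad \prod_{L\ge4}\frac{\rho^{\rm nc}_L}{\rho^{\rm sep}_L}\le8N^7 .$$
*Hence both ratios tend to $1$, and each product has at most $3+7\log_2N$ factors that exceed $2$.*

**Proof** Let $\Delta$ be the distance between the classes. The Lipschitz bound gives $\rho^{\rm sep}_L\ge2/\Delta$ for every $L$.

Take a standard Gaussian vector $\theta$ in the span of the inputs. With probability at least $1/2$ we have $|\theta|^2\le2N$. There are at most $N^2/4$ pairs with opposite labels, so with probability at least $3/4$ all of them satisfy $|\langle\theta,x-x'\rangle|\ge\Delta/N^2$. Fix a $\theta$ with both properties.

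Project the inputs on $\theta/|\theta|$ and interpolate the labels piecewise linearly, with constant tails. Every slope is at most $2\sqrt2N^{5/2}/\Delta$ in absolute value. A two-layer network realizes this function with $\rho$ equal to the sum of the absolute changes of slope. A neuron with a large bias can then copy the output through another layer. Thus
$$\rho^{\rm int}_3\le\rho^{\rm int}_2\le4\sqrt2N^{7/2}/\Delta .$$

By (1), $\rho^{\rm int}_{L+2}\le\rho^{\rm nc}_{L+2}\le\rho^{\rm sep}_L$. Both products therefore telescope to at most $(\rho^{\rm int}_2\Delta/2)^2\le8N^7$. The last claim follows because every factor is at least $1$. ∎

## 3 Datasets that Resist Collapse

We construct a score whose computation occupies all $L$ layers, so that no layer is left to clip it.

**Lemma 3** *For each $L\ge2$ there are constants $C_L,\kappa$ with the following property. Given $T\ge1$ and $0<\delta<1$, there are a finitely supported random vector $X$, a fixed unit vector $v$, and a network $g$ of depth $L$ such that:*

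1. *$\rho(g)\le C_L$, and $g(X+\xi v)=\xi$ whenever $|\xi|\le T$.*
2. *Every network $F$ of depth $L$ satisfies*
$$\mathbb E\ \inf_{\ell\ \rm affine}\ \sup_{|\xi|\le T}|F(X+\xi v)-\ell(\xi)|\le\delta\rho(F).$$
3. *Both $|X|+T$ and the number of values of $X$ are at most $(2T/\delta)^\kappa$.*

**Proof** We first describe one encoding step, for a cube $Q=[-t,t]^k$. Put $H=3kt$ and $K=\lceil2k(Lt/\delta)^2\rceil$. For $J$ uniform on $\{0,\dots,K-1\}^k$, define
$$E_J(u)=(p,q)\in\mathbb R^{2k},\qquad p_i=2HKJ_i,\quad q_i=u_i+HJ_i^2 .$$
The image of $Q$ lies in the cube of half-side $2HK^2$.

*One layer decodes.* Let $\varphi$ interpolate linearly between the values $\varphi(2HKj)=Hj^2$, $0\le j<K$. Its slopes increase and lie in $[0,1]$. So $\varphi(p)=\sum_j\alpha_j\sigma(p-2HKj)$, with $\alpha_j\ge0$ and $\sum_j\alpha_j\le1$. Then
$$u_i=\sigma(q_i+t)-t-\varphi(p_i).$$
Split each $\alpha_j$ into an incoming and an outgoing weight $\sqrt{\alpha_j}$. The incoming matrix has Frobenius norm at most $\sqrt{2k}$, and the outgoing matrix has operator norm at most $\sqrt2$. Composing a network with this decoder adds one layer and multiplies $\rho$ by at most $2\sqrt k$.

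*Every network loses a layer.* Let $F$ be a network on $\mathbb R^{2k}$, scaled so that $\|W_1\|_F=\rho(F)$ and the other layers have norm one. On $E_J(Q)$, a first-layer neuron has preactivation $\langle\omega,u\rangle+c(J)$, where $\omega$ holds its weights on $q$. Call the neuron *crossed* if this takes both signs on $Q$.

If $\omega=0$, the neuron is never crossed. Otherwise choose $i$ maximizing $|\omega_i|$, and condition on the other coordinates of $J$. Crossing requires $|c(J)|\le kt|\omega_i|$, which has the form
$$|HJ_i^2+aJ_i+b|\le kt .$$
For any three integers, the middle value of this quadratic lies at least $H>2kt$ below the chord through the other two. At most two values of $J_i$ therefore qualify. Each neuron is crossed with probability at most $2/K$.

Freeze every crossed neuron at its value for $u=0$. The first layer becomes affine on $Q$ and merges with the second. This gives a network $F_J$ in the variable $u$, with one layer fewer and $\rho(F_J)\le\rho(F)$. Writing $w_a$ for the rows of $W_1$, Jensen's inequality gives
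$$\mathbb E\sup_{u\in Q}|F(E_J(u))-F_J(u)|\le\sqrt k\,t\ \mathbb E\Big(\sum_{a\ \rm crossed}|w_a|^2\Big)^{1/2}\le\frac{\delta}{L}\rho(F).\tag{2}$$

*Iteration.* Starting from $[-T,T]$, apply $L-1$ independent encoding steps. Since $E_J(u)=E_J(0)+(0,u)$, their composition has the form $\xi\mapsto X+\xi v$. Composing the decoders gives property 1.

Apply (2) to the outermost encoding, then conditionally to the next, and so on. After $L-1$ steps the remaining network is affine, which gives property 2. At each step $k\le2^L$, and both $K$ and the new half-side are polynomially bounded in $t/\delta$. This gives property 3. ∎

**Proof of the unbounded entries of Theorem 1** Take $T=3$. Let $S$ consist of all points $X+\xi v$ with $\xi\in\{\pm1,\pm3\}$, labelled by the sign of $\xi$. Then $\rho^{\rm sep}_L\le C_L$.

Call $F$ *one-sided* if it equals $1$ on one class and is at most $-1$ on the other. On every segment $X+[-3,3]v$, such an $F$ has a second difference of magnitude at least $2$. Its uniform distance from the affine functions there is at least $1/2$. By Lemma 3, every one-sided network of depth $L$ has $\rho\ge1/(2\delta)$. In particular,
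$$\rho^{\rm nc}_L\ge\rho^{\rm int}_L\ge1/(2\delta).$$

Now let $f=\sum_ja_j\sigma(z_j)+b$ be a collapsed interpolant of depth $L+1$. Each $z_j$ is a network of depth $L$, and Cauchy–Schwarz gives $\sum_j|a_j|\rho(z_j)\le\rho(f)$. Let $m_j$ be the larger of the two class values of $\sigma(z_j)$, and let $d_j\ge0$ be their difference. Interpolation gives $\sum_j|a_j|d_j\ge2$. So some $j$ has $d_j>0$ and $2\rho(z_j)/d_j\le\rho(f)$.

For this $j$ we have $m_j>0$. Hence $z_j=m_j$ on one class and $z_j\le m_j-d_j$ on the other. The network $1+2(z_j-m_j)/d_j$ is one-sided, so $\rho^{\rm nc}_{L+1}\ge1/(2\delta)$.

Finally $N\le4(6/\delta)^\kappa$. Letting $\delta\to0$ proves the claim with $c_L=1/(2\kappa)$. ∎

On these datasets $\rho^{\rm int}_{L+1}\le2C_L$. At depth $L+1$, therefore, no interpolant with norm near $\rho_{\min}$ satisfies NC1. Equal outputs do not force equal features, even when the norm is minimized.

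## 4 Margin and Test Error

A smaller margin only weakens an upper bound on the test error. We now show that the error itself can change.

Call $f$ a *square-loss solution* if no network with the same depth and widths improves one of $\sum_n(f(x_n)-y_n)^2$ and $\rho(f)$ without worsening the other. This includes minimum norm interpolants. For every $\lambda>0$ it also includes the global minimizers of the square loss plus $\lambda\rho^2$, and of the square loss plus $\lambda\sum_l\|W_l\|_F^2$. These are the two objectives in [1].

**Theorem 4** *Let $L\ge2$ and $0<\epsilon<1/2$. Put $N_1=\exp(N_0^{1/10})$ if $L=2$, and $N_1=N_0^{1+c}$ otherwise, where $c>0$ depends only on $L$. For arbitrarily large $N_0$ there is a distribution on the unit ball, with noiseless labels, such that for each $N\ge N_0$ the following hold with probability at least $1-\epsilon$ over a sample of size $N$.*

*(a) Every network of depth $L$ with all $y_nf(x_n)\ge1$ and $\rho\le2\rho^{\rm sep}_L$ has test error at most $\epsilon$.*

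*(b) Every interpolant of depth $L+1$ with $\rho\le2\rho^{\rm int}_{L+1}$ has test error at most $\epsilon$.*

*(c) If $N\le N_1$, every square-loss solution of depth $L$, of any widths, has test error at least $1/2-\epsilon$.*

**Proof** Let $\eta>0$ be small in terms of $L$ and $\epsilon$. Implied constants depend only on $L$ unless stated otherwise. Let $\mathcal F(M,R)$ be the class of networks of depth $L$ or $L+1$ with $\rho\le M$ and $|F(0)|\le MR+3$. Appendix C shows that, on the ball of radius $R$, its Rademacher complexity is
$$O\big((MR+1)/\sqrt N\big).\tag{3}$$

*Hard triples.* Let $g$ be a network of depth $L$. Let $\mu_+$ and $\mu_-$ be probability measures on $\{g\ge1\}$ and $\{g\le-1\}$. Let $\mu_0$ be a signed measure on $\{|g|\ge1\}$ with total variation at most $\eta$. Suppose that all three are supported in the ball of radius $R$, so that $\rho(g)R\ge1$. We call the triple *$\delta$-hard* if
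$$\Big|\int F\,d(\mu_+-\mu_--\mu_0)\Big|\le\delta\rho(F)\quad\text{for every network $F$ of depth $L$}.\tag{4}$$

To obtain one, apply Lemma 3 with $T=2/\eta$ and accuracy $\delta/4$. Let $\nu_\xi$ be the law of $X+\xi v$, and put $\mu_\pm=\nu_{\pm1}$ and $\mu_0=(\nu_T-\nu_{-T})/T$. Every affine $\ell$ satisfies $\ell(1)-\ell(-1)=(\ell(T)-\ell(-T))/T$, so (4) holds. For $L=2$ we use instead the triples of Appendix B.

*The distribution.* Draw $z$ from the probability measure proportional to
$$\tfrac{1+\epsilon}2\,\mu_++\tfrac{1-\epsilon}2\,\mu_-+\tfrac{1-\epsilon^2}2\,|\mu_0|,$$
and let $y=\operatorname{sign}g(z)$. Define $\psi=y-\epsilon$ when $z$ is drawn from one of the first two components, and $\psi=-(d\mu_0/d|\mu_0|)(z)$ when it is drawn from the third. Then $|\psi|\le2$, the third component has probability at most $\eta$, and (4) gives
$$|\mathbb E\,\psi F(z)|\le\delta\rho(F).\tag{5}$$

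Set
$$A=R/\eta,\qquad N_0=\lceil\rho(g)^2R^2/\eta^4\rceil,\qquad N_*=R^2/(4\delta^2).$$
The input is $x=(z,Ae_I)$, where $I$ is independent of $z$ and uniform on $D\ge N_*^2/\eta^2$ new coordinates. Thus $|x|\le2A$, and dividing all inputs by $2A$ changes none of the claims. The sample contains both labels except with probability $O(\eta)$, and we assume that it does.

*Parts (a) and (b).* By (1), the networks in question have $\rho\le4\rho(g)$. We allow $\rho\le8\rho(g)$. Each of them vanishes somewhere in the ball of radius $2A$, so it belongs to $\mathcal F(8\rho(g),2A)$. Each has zero ramp loss on the sample. By symmetrization, contraction and (3), the supremum of their test errors has expectation $O(\eta)$. Markov's inequality proves both parts.

*Part (c).* Let $N_0\le N\le N_*$. The indices $I_n$ are distinct except with probability at most $\eta^2$, and we assume that they are. Write $\|\cdot\|$ for the Euclidean norm over the sample, $\bar y$ for the mean label, and $Y=\|y-\bar y\|\le\sqrt N$.

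For $t\in[0,1]$, there is an affine function $f_t$ of the new coordinates with values $\bar y+t(y_n-\bar y)$ on the sample and gradient norm $tY/A$. On the support of the distribution, a network of depth $L$ and width one realizes it. Thus $\rho(f_t)=tY/A$ and $\|f_t-y\|=(1-t)Y$.

Let $f$ be a square-loss solution. Comparison with $f_1$ gives $A\rho(f)\le Y$. Comparison with the $f_t$ of equal norm then gives $\|f-y\|+A\rho(f)\le Y$. From now on we use only the weaker inequality
$$\|f-y\|+A\rho(f)\le Y+\eta\sqrt N.\tag{6}$$

Put $F(z)=f(z,0)$ and $M=2\sqrt N/A$. Then $\rho(F)\le\rho(f)\le M$ and $\delta M\le\eta$. Scale the layers after the first to norm one. The difference $|f(z,Ae_i)-F(z)|$ is then at most $A$ times the norm of the column of $W_1$ belonging to $e_i$. Summing squares over columns and using (6), we obtain
$$\|F-y\|\le Y+\eta\sqrt N,\qquad \mathbb E|f(x)-F(z)|\le AM/\sqrt D\le2\eta.\tag{7}$$
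The first bound gives $|F(z_n)|\le3$ for some $n$. So $F\in\mathcal F(M,R)$, a class of Rademacher complexity $O(\eta)$.

Write $\hat{\mathbb E}$ for the sample mean. By symmetrization, contraction and Markov's inequality, with probability $1-O(\sqrt\eta)$ each of the following is at most $\sqrt\eta$, uniformly over $\mathcal F(M,R)$:

- the absolute value of $(\hat{\mathbb E}-\mathbb E)\,\psi(F-\epsilon)$;
- the absolute value of $(\hat{\mathbb E}-\mathbb E)\,|F-\epsilon|$;
- the fraction of the sample drawn from the third component.

On this event let $s^2=\hat{\mathbb E}(F-\epsilon)^2$. We have $Y^2/N\le\hat{\mathbb E}(y-\epsilon)^2$. Also $|y-\epsilon-\psi|$ is at most $3$, and it vanishes outside the third component. Using (5), (7) and Cauchy–Schwarz,
$$\begin{aligned}s^2&=\hat{\mathbb E}(F-y)^2-\hat{\mathbb E}(y-\epsilon)^2+2\hat{\mathbb E}(y-\epsilon)(F-\epsilon)\\&\le3\eta+2(\eta+\sqrt\eta)+6\eta^{1/4}s .\end{aligned}$$
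Hence $s=O(\eta^{1/4})$, and
$$\mathbb E|f(x)-\epsilon|\le s+\sqrt\eta+2\eta=O(\eta^{1/4}).$$
So $f$ is positive outside a set of probability $O(\eta^{1/4}/\epsilon)$. The negative class has probability at least $(1-\epsilon)/2-\eta$. For small $\eta$ this proves (c) for all $N_0\le N\le N_*$.

*The range of sample sizes.* Here constants may also depend on $\eta$. For the triples from Lemma 3 we have $1\le\rho(g)\le C_L$, and we may take $R=\Theta(\delta^{-\kappa})$. Then $N_0=\Theta(\delta^{-2\kappa})$ and $N_*/N_0=\Theta(\delta^{-2})$. For small $\delta$ this gives $N_*\ge N_0^{1+1/(2\kappa)}$.

For the triples of Appendix B we have $N_0=\Theta(k^9)$ and $N_*\ge e^{2k}$. For large $k$ this gives $N_*\ge\exp(N_0^{1/10})$. ∎

## 5 Discussion

The explanation in [1] needs the best interpolant to have a margin comparable to that of the best classifier. Theorem 1 shows that this holds, within a sharp factor of two, whenever a network with one layer fewer already attains the desired margin. Theorem 2 shows that it holds at all but a few depths on every dataset. Both are consistent with the experiments of [2]. When every layer is needed to compute the score, Theorem 4 shows that neither width nor the choice of Weight Decay makes up for the missing layer.

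It is argued in [1] that NC can occur whether the margin is large or small. Our results add a constraint. With two spare layers, collapse is compatible with the full margin. With only one, it can force a margin that is smaller by a power of $N$.

**Limitations** The results concern binary classification and optimal or nearly optimal networks. They do not describe the path of gradient descent, and we do not model Batch Normalization. The hard distributions are worst cases, and those of Theorem 4 have more input coordinates than samples. For $L\ge3$ we prove only a polynomial separation, with an exponent that decreases rapidly in $L$. We do not know whether it can be made exponential. Superpolynomial separations between large constant depths meet known barriers in circuit complexity [21].

## A The factor 2 is sharp

Lemma 3 loses a constant factor at each layer. To find the exact constant we need an encoding that loses nothing, and for this we change the norm on the first layer. For $0<p\le2$, let
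$$\rho_p(F)=\Big(\sum_i|W_1e_i|^p\Big)^{1/p}\prod_{l\ge2}\|W_l\|_F ,$$
so that $\rho_2=\rho$.

Let $\Omega\subset\mathbb R^k$ be the union of two disjoint nonempty compact classes. Let $\mathrm{sep}_{L,p}(\Omega)$ be the infimum of $\rho_p$ over networks of depth $L$ with $yF\ge1$ on $\Omega$. Let $\mathrm{int}_{L,p}(\Omega)$ be the limit, as $\eta\downarrow0$, of the corresponding infimum under the constraint $|F-y|\le\eta$ on $\Omega$.

For large $n$ put $r=n^{1/12}$. Divide $x\in\mathbb R^{kn}$ into $k$ blocks of length $n$, and define
$$u_i(x)=\frac{\sqrt{2\pi}}n\sum_{j=1}^n\sigma(x_{ij})-r,\qquad \Omega^{(n)}=\{x:\ u(x)\in\Omega,\ |x|\le n\}.$$
A point $x$ receives the label of $u(x)$.

**Lemma 5** *Let $L\ge1$, $1/q=1/p+1/2$ and $a_n=\sqrt{2\pi}\,n^{1/p-1/2}$. Then*
$$\mathrm{sep}_{L+1,p}(\Omega^{(n)})\le a_n\,\mathrm{sep}_{L,q}(\Omega),\qquad \liminf_{n\to\infty}\frac{\mathrm{int}_{L+1,p}(\Omega^{(n)})}{a_n}\ge\mathrm{int}_{L,q}(\Omega).$$

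**Proof** For the first claim, take a network on $\mathbb R^k$ whose first-layer columns have norms $c_i$. Compose it with $u$, using the neurons $\sigma(d_ix_{ij})$ with $d_i=c_i^{q/p}$ and omitting blocks with $c_i=0$. The first two layers contribute
$$n^{1/p}\|d\|_p\cdot\sqrt{2\pi/n}\,\|c/d\|_2=a_n\|c\|_q .$$

For the second claim, suppose that for infinitely many $n$ some $F$ of depth $L+1$ has error at most $1/n$ on $\Omega^{(n)}$ and $\rho_p(F)\le Ma_n$. We construct a network of depth $L$ with error $o(1)$ on $\Omega$ and $\rho_q\le M+o(1)$. Scale the layers after the first to norm one, and write
$$F(x)=H\big(U\sigma(Wx+b)\big),$$
where $\|U\|_F=1$ and $H$, the rest of the network, is $1$-Lipschitz. Constants below depend only on $M$, $p$ and $\Omega$.

*Avoiding large columns.* Let $c_{ij}$ be the column norms of $W$, and put
$$\tilde c_{ij}=\big(c_{ij}^p+(r\sqrt n)^{-p}\big)^{1/p}.$$
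Let $\phi_i/\sqrt n$ be the harmonic mean of the $\tilde c_{ij}$ in block $i$. It is at most their power mean of order $p$, so
$$\|\phi\|_p^p\le(\sqrt{2\pi}M)^p+kr^{-p}.\tag{8}$$
Let $P$ be diagonal with entries $\phi_i/(\sqrt n\,\tilde c_{ij})$. These are positive, are $O(r)$, and have mean one in each block. The $i$-th column block of $A=WP$ has Frobenius norm at most $\phi_i$.

*Avoiding large singular values.* Put
$$Q=(I+\sqrt nA^\top A)^{-1},\qquad B=AQ=(I+\sqrt nAA^\top)^{-1}A .$$
The $i$-th column block of $B$ also has Frobenius norm at most $\phi_i$. Moreover,
$$\|B\|_{\rm op}\le n^{-1/4},\qquad \|I-Q\|_F^2\le\sqrt n\,\|A\|_F^2=O(\sqrt n).$$

*Test points.* Fix $\xi\in\Omega$. Let $Z$ have independent centered Gaussian coordinates, with standard deviation $r+\xi_i$ in block $i$. Set $x=PQZ$, so that $Wx=BZ$. The following estimates hold in probability, uniformly in $\xi$.

The variable $u_i(PZ)$ has mean $\xi_i$ and standard deviation $O(r^2/\sqrt n)$. The function $u_i$ is $O(n^{-1/2})$-Lipschitz, and $|P(I-Q)Z|=O(r^2n^{1/4})$. Hence $u_i(x)=\xi_i+O(1/r)$.

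Since $u_i+r$ is positively homogeneous in block $i$, we can multiply that block by $1+O(r^{-2})$ to make $u_i$ exactly $\xi_i$. Doing so for every block gives a point $x'$ of norm $O(r^2\sqrt n)$, so $x'\in\Omega^{(n)}$. The image under $W$ of block $i$ of $x$ is $A\Pi_iQZ$, where $\Pi_i$ is the coordinate projection on that block. It has norm $O(r)$, so $|Wx'-BZ|=O(1/r)$.

The Jacobian of $Z\mapsto U\sigma(BZ+b)$ has Frobenius norm at most $n^{-1/4}$. By the Gaussian Poincaré inequality, this vector is within $O(rn^{-1/4})$ of its mean. For large $n$ some realization satisfies all these estimates. Since $F(x')$ is within $1/n$ of the label $y(\xi)$, we conclude that
$$\sup_{\xi\in\Omega}\big|H\big(U\,\mathbb E\sigma(BZ+b)\big)-y(\xi)\big|=o(1).\tag{9}$$

*The mean is almost affine in $\xi$.* Let $\beta_a$ be the norm of row $a$ of $B$, and $\beta_{ai}$ the norm of its $i$-th block. Zero rows contribute constants and can be ignored. The standard deviation of $(BZ)_a$ is
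$$r\beta_a+\sum_i\frac{\beta_{ai}^2}{\beta_a}\,\xi_i+O(\beta_a/r).$$
For a standard normal $G$, the derivative of $s\mapsto\mathbb E\sigma(b_a+sG)$ is the normal density at $b_a/s$. Its second derivative is at most $1/s$ in absolute value. Therefore
$$\mathbb E\sigma(BZ+b)=h+\Gamma\xi+O(1/r),\qquad 0\le\Gamma_{ai}\le\frac{\beta_{ai}^2}{\sqrt{2\pi}\,\beta_a},$$
where $h$ and $\Gamma$ do not depend on $\xi$ and the error is in Euclidean norm.

By (9), the network $\xi\mapsto H(Uh+U\Gamma\xi)$, of depth $L$, has error $o(1)$ on $\Omega$. Put $t_i^2=\sum_a|Ue_a|^2\beta_{ai}^2/\beta_a^2$, so that $\|t\|_2\le1$. Cauchy–Schwarz gives $|U\Gamma e_i|\le\phi_it_i/\sqrt{2\pi}$. By Hölder's inequality and (8), this network has
$$\rho_q\le\|\phi\|_p/\sqrt{2\pi}\le M+o(1).\qquad∎$$

**Completion of the proof of Theorem 1** Let $\Omega_1=\{\pm1,\pm3\}\subset\mathbb R$, labelled by sign. With one input, $\rho_p=\rho$ for every $p$. The identity function gives $\mathrm{sep}_{1,p}(\Omega_1)\le1$.

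For a function on $\Omega_1$, let $s_1,s_2,s_3$ be its successive divided differences. The linear functional $2s_2-s_1-s_3$ equals $2$ on the labels. On a neuron $\sigma(w\xi+b)$ it is at most $|w|$ in absolute value, because the $s_i$ increase within an interval of length $|w|$. Hence $\mathrm{int}_{2,p}(\Omega_1)\ge2$, as in [9].

Fix $\epsilon>0$. Apply Lemma 5 a total of $L-1$ times, with the exponent passing through $2/L,\ 2/(L-1),\dots,2$. At each step use its first claim for separators and its second claim, one layer deeper, for interpolants. Take $n$ large enough to lose at most a factor $1-\epsilon$. If $a$ is the product of the factors $a_n$, we obtain a compact set $\Omega_L$ with
$$\mathrm{sep}_{L,2}(\Omega_L)\le a,\qquad \mathrm{int}_{L+1,2}(\Omega_L)\ge2(1-\epsilon)^{L-1}a .$$

Choose $\eta>0$ so that, at depth $L+1$, error at most $\eta$ on $\Omega_L$ requires $\rho\ge2(1-\epsilon)^La$. Let $S$ consist of a finite $\eta/(2a)$-net of each class. An interpolant of $S$ with $\rho\le2a$ has error at most $\eta$ on $\Omega_L$. So on $S$ we have $\rho^{\rm int}_{L+1}/\rho^{\rm sep}_L\ge2(1-\epsilon)^L$. Let $\epsilon\to0$. ∎

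## B Two-layer networks

**Lemma 6** *Fix $0<\eta<1$. For every large integer $k$ there is an $e^{-k}$-hard triple for depth two, with $\rho(g)=\Theta(k^2)$ and $R=\Theta(k^{5/2})$. The implied constants depend on $\eta$.*

**Proof** Put $\gamma=\eta/(16k^2)$ and $d=\lceil Ck/\gamma^2\rceil$, where $C$ is a large absolute constant. Let $G$ be a standard Gaussian vector in $\mathbb R^d$. Let $G'$ be $G$ conditioned on
$$\big|\sqrt{\pi/2}\,\|G\|_1/d-1\big|\le\gamma/8,\qquad |G|\le2\sqrt d .$$
By Gaussian concentration this event fails with probability at most $e^{-6k}$. So $G$ and $G'$ can be coupled with $\mathbb E|G-G'|\le3\sqrt d\,e^{-3k}$.

For $\gamma\le|t|\le1/4$, let $\nu_t$ be the law of $\sqrt{1+t}\,G'$. It is supported in the ball of radius $R=3\sqrt d$. The two-layer network
$$g(z)=\frac6\gamma\Big(\sqrt{\pi/2}\,\frac{\|z\|_1}d-1\Big)$$
has $\rho(g)=12\sqrt{\pi/2}/\gamma$, and $\operatorname{sign}(t)\,g\ge1$ on the support of $\nu_t$.

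Let $t_j=\frac14\sin\frac{(2j-1)\pi}{4k}$ for $1\le j\le k$. Then $t_j\ge1/(8k)\ge\gamma$, and the $t_j^2$ are the Chebyshev nodes of $[0,1/16]$. On this interval their Lagrange polynomials satisfy the classical bound $\sum_j|\ell_j|\le1+\frac2\pi\ln k\le k$. Define
$$\mu_\pm=\nu_{\pm\gamma},\qquad \mu_0=\sum_{j=1}^k\frac\gamma{t_j}\,\ell_j(\gamma^2)\,(\nu_{t_j}-\nu_{-t_j}).$$
The total variation of $\mu_0$ is at most $16k^2\gamma=\eta$.

To verify (4), first replace $G'$ by $G$. A neuron with a unit weight vector and bias $b$ then has mean $\Phi(1+t)$ under $\nu_t$, where
$$\Phi'(s)=\frac{e^{-b^2/(2s)}}{2\sqrt{2\pi s}} .$$
On the complex disc $|s-1|\le1/2$ this function is analytic and bounded by $1/2$, for every real $b$. Hence
$$\chi(w)=\frac{\Phi(1+\sqrt w)-\Phi(1-\sqrt w)}{\sqrt w}$$
is analytic and bounded by $1$ on $|w|\le1/4$.

On $[0,1/16]$, Cauchy's estimate gives $|\chi^{(k)}|/k!\le(16/3)^k$, and the monic polynomial vanishing at the nodes is bounded by $2\cdot64^{-k}$. The integral of the neuron against $\mu_+-\mu_--\mu_0$ equals
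$$\gamma\Big(\chi(\gamma^2)-\sum_j\ell_j(\gamma^2)\chi(t_j^2)\Big).$$
By the interpolation remainder formula, this is at most $2\cdot12^{-k}$ in absolute value.

Constants integrate to zero, and a two-layer network $F$ with output weights $a_j$ and rows $w_j$ has $\sum_j|a_j||w_j|\le\rho(F)$. Restoring $G'$ changes the integral of $F$ by $O(\sqrt d\,e^{-3k})\rho(F)$, by the coupling. For large $k$ the total is at most $e^{-k}\rho(F)$. ∎

## C The role of biases

**The bound (3)** Golowich, Rakhlin and Shamir [20] prove the following. Bias-free ReLU networks of depth $L$ with $\|W_l\|_F\le M_l$, on inputs of norm at most $R$, have Rademacher complexity at most
$$\frac{R\,(\sqrt{2L\ln2}+1)\prod_lM_l}{\sqrt N}.$$

To apply this to $F\in\mathcal F(M,R)$, scale the hidden layers to norm one. On the ball, each hidden feature vector then differs from its value at $0$ by at most $R$. For a neuron with incoming weights $w$, the difference has the form $\sigma(\beta+t)-\sigma(\beta)$, where $\beta$ is its preactivation at $0$ and $|t|\le|w|R$. Clipping $\beta$ to $[-|w|R,|w|R]$ leaves this difference unchanged.

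After clipping in all layers, $F-F(0)$ has hidden bias vectors of norm at most $2R$ and an output bias of size at most $MR$. Add a coordinate of constant value $R$ to the input and to each hidden layer. This removes the biases and multiplies the bound on each layer norm by at most $\sqrt6$. The offset $F(0)$ adds at most $(MR+3)/\sqrt N$ to the complexity, and (3) follows.

**Networks without biases** Replace each input $x$ by $(1/2,\alpha x)$, with $\alpha$ small. A bias-free network $f^0$ on the new inputs defines a network with biases on the old ones, of norm at most $\alpha\rho(f^0)$.

Conversely, let $f$ be a network with biases, and put $\theta=\alpha^{1/L}$. Multiply its hidden features by $\alpha$, and add to hidden layer $l$ a neuron of constant value $\theta^l/2$. The new weights are $\theta$ and $2\alpha b_l/\theta^{l-1}$, and they tend to zero with $\alpha$. Dividing the last layer by $\alpha$ gives a bias-free network $f^0$ with the same outputs as $f$. It satisfies $\alpha\rho(f^0)\to\rho(f)$, uniformly over bounded sets of parameters.

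Both constructions preserve NC1. So each of the three bias-free infima, multiplied by $\alpha$, converges to its counterpart in Section 2. Every ratio exhibited in Theorem 1 is therefore approached in the model of [1].

Theorem 4 transfers for small $\alpha$ as well. In parts (a) and (b), the induced networks have $\rho\le8\rho(g)$, which the proof allows. Part (c) holds for bias-free square-loss solutions of width at least two that fit the sample at least as well as the best constant, including all minimum norm interpolants. For such a solution, comparison with the bias-free version of the $f_t$ of equal loss gives (6), which is all that the proof uses.
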